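# Sample complexity of data-driven suboptimal LQR and $\mathcal H_2$ control under a prior cost bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many noise-free samples are needed to guarantee an LQR or $\mathcal H_2$ cost within $\varepsilon$ of the optimum for an unknown linear system. Without prior knowledge, this number is at least the state dimension $n$. We assume that the optimal cost from every unit initial state is known to be at most $\mu$, that the cost weights are identities, and that the experiment may choose the state and input of each sample. Consider systems with $m$ inputs, $d$ disturbance channels ($d=1$ for LQR) and bounded input and disturbance matrices, whose optimal cost from unit states is in fact at most $\kappa\le\mu$. We show that the worst-case number of samples is the minimum of $n$ and
$$
\frac{m\max\{\tfrac12\log(1/\varepsilon),\,2\log\mu\}+d\log(\mu/\varepsilon)}{\log(\kappa/(\kappa-1))}.
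$$
For fixed $m,d,\kappa$ and norm bounds, the error is at most logarithmic in this minimum. A deterministic experiment attains this length, and the lower bound covers all adaptive and randomized experiments.

## 1. Introduction

Data-driven control aims to obtain feedback laws from measurements rather than from a given model. For linear systems, many such methods build on the fundamental lemma of Willems et al. (2005), see for example De Persis and Tesi (2020). They use data that determine the system uniquely. With $n$ states and $m$ inputs this takes $n+m$ samples, a number attained by the online experiment of van Waarde (2021).

The theory of *data informativity* asks when less will do. Van Waarde et al. (2020) showed that stabilization does not require identification, whereas optimal linear quadratic regulation (LQR) essentially does. Van Waarde and Mesbahi (2019) then characterized informativity for the *suboptimal* LQR and $\mathcal H_2$ problems, and observed numerically that samples can be traded against performance. Their conditions require state data of rank $n$. Hence even a generous tolerance saves at most $m$ samples.

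Going below $n$ requires additional assumptions. Werner and Peherstorfer (2022) stabilize systems that evolve in a low-dimensional subspace. Shakouri et al. (2025) use stabilizability as prior knowledge, in which case a controllable system still needs $n$ samples. Under spectral and actuation assumptions, Hu et al. (2022) stabilize a system with $k$ unstable modes, with high probability, from $O(k\log n)$ samples. These results do not guarantee a near-optimal cost. Lower bounds for learning LQR controllers have addressed other obstacles, such as noise (Lee et al., 2023) and the cost incurred while learning (Chen and Hazan, 2021).

Our goal is to find out how far the requirement of $n$ samples in suboptimal control can be lowered. We use a single scalar as prior knowledge: a bound $\mu$, possibly very loose, on the optimal cost from unit initial states. The system may be unstable, and no structure is imposed on it.

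We obtain two results, for noise-free samples at states chosen by the experiment. The first is an experiment whose length does not depend on $n$, together with convex constraints that yield a suboptimal static gain. The second is a lower bound that matches this length, *including its leading constants*. If the prior bound is tight ($\mu=\kappa$) and $n$ is large enough, the optimal length is
$$
\Big(\frac m2+d\Big)\frac{\log(1/\varepsilon)}{\log(\kappa/(\kappa-1))}+O\big(\log\log(1/\varepsilon)\big)\qquad(\varepsilon\to0).
$$
In this regime a control input is half as expensive as a disturbance channel. When $\mu$ exceeds $\varepsilon^{-1/4}$, a second regime begins, in which the price of an input is set by $\mu$ alone.

Several of our tools are borrowed. Logarithmic observation times are familiar from the identification of stable systems (Zames et al., 1994). Our finite-horizon estimates are standard in receding horizon control (Grüne and Rantzer, 2008; Li et al., 2022; Shi et al., 2023). We correct an approximate closed-loop response as in robust system level synthesis (Dean et al., 2017). Gaussian systems were used against adaptive learners by Chen and Hazan (2021), among others. To our knowledge, the sample count and the constructions that prove it optimal are new.

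*Outline:* §2 collects model-based facts and §3 defines the sample complexity. The upper and lower bounds are proven in §4 and §5. We treat an example in §6 and conclude in §7.

## 2. Optimal control problems

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|X|_P:=|P^{1/2}X|$. For a sequence of matrices, $|Z|_1:=\sum_t|Z_t|$ and $|Z|_2^2:=\sum_t|Z_t|^2$. Stability means Schur stability.

### 2.1 The infinite-horizon problem

Consider the system
$$x(t+1)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m.$$
For a matrix $E\in\mathbb R^{n\times d}$, the cost of a stabilizing gain $K$ is
$$
J(K):=\sum_{t\ge0}\left|\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^tE\right|^2 .
$$
If $d=1$, this is the LQR cost from the initial state $x_0=E$. In general it is the $\mathcal H_2$ cost from a disturbance entering through $E$ to the output $(x,u)$. Other positive definite state and input weights reduce to this case by a change of coordinates.

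For stabilizable $(A,B)$, let $P\ge I$ be the stabilizing solution of the Riccati equation. The optimal gain is $K_*=-\Psi^{-1}B^\top PA$, where $\Psi:=I+B^\top PB$, and the optimal cost is $J^*=|E|_P^2$. For all $x$ and $u$,
$$
|x|^2+|u|^2+|Ax+Bu|_P^2=|x|_P^2+|u-K_*x|_\Psi^2. \tag{1}
$$
We define
$$\mathcal S(\mu):=\{(A,B)\text{ stabilizable}\mid P\le\mu I\}.$$
A *trajectory* is a sequence of matrices $Z_t=\begin{bmatrix}X_t\\U_t\end{bmatrix}$, $t\ge0$, with $X_{t+1}=AX_t+BU_t$. It is *optimal* if $U_t=K_*X_t$ for all $t$.

**Lemma 1.** Every optimal trajectory of a system in $\mathcal S(\mu)$ satisfies $|Z|_2^2\le\mu|X_0|^2$ and $|Z|_1\le2\mu|X_0|$.

**Proof.** Put $v_t:=|X_t|_P^2$. By (1) we have $|Z_t|^2=v_t-v_{t+1}$, which gives the first bound. Also $|Z_t|^2\ge v_t/\mu$. Whenever $v_t>0$, it follows that
$$|Z_t|\le\sqrt{\mu/v_t}\,(v_t-v_{t+1})\le2\sqrt\mu\,(\sqrt{v_t}-\sqrt{v_{t+1}}).$$
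Summation gives the second bound. $\square$

### 2.2 The finite-horizon problem

Let $P_0:=0$ and define, for $h\ge0$,
$$
K_h:=-(I+B^\top P_hB)^{-1}B^\top P_hA,\quad F_h:=A+BK_h,\quad P_{h+1}:=I+K_h^\top K_h+F_h^\top P_hF_h .
$$
Then $|x|_{P_h}^2$ is the optimal cost over $h$ steps, so $I=P_1\le P_h\le P$ for $h\ge1$. The vector $K_hx$ is the first input of the minimizer of $\sum_{t=0}^{h-1}(|u(t)|^2+|x(t+1)|^2)$ with $x(0)=x$. Therefore
$$
K_hx\ \text{ can be computed from }\ Ax,\dots,A^hx\ \text{ and }\ B,\dots,A^{h-1}B. \tag{2}
$$

**Lemma 2.** Let $\kappa>1$, $\rho:=\sqrt{1-1/\kappa}$, $(A,B)\in\mathcal S(\kappa)$ and $\|B\|\le\beta$. Write $F:=A+BK_*$. Then $F^\top PF\le\rho^2P$, and for $h\ge1$,
$$
F_h^\top P_hF_h\le\rho^2P_{h+1},\qquad\|K_h\|\le\sqrt\kappa,\qquad\|K_h-K_*\|\le\beta\kappa^{5/2}\rho^{2h}.
$$

**Proof.** We have $F_h^\top P_hF_h\le P_{h+1}-I\le\rho^2P_{h+1}$, and likewise for $F$ and $P$. Moreover, $K_h^\top K_h\le P_{h+1}\le\kappa I$.

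Applying $K_{h-1},\dots,K_1$ in turn steers $x$ to a state $x'$ with $|x'|^2\le\kappa\rho^{2h-2}|x|^2$, at cost $|x|_{P_h}^2-|x'|^2$. Continuing optimally from $x'$ shows that $|x|_P^2\le|x|_{P_h}^2+(\kappa-1)|x'|^2$. Hence $\|P-P_h\|\le\kappa^2\rho^{2h}$. Since $K_*=-B^\top PF$, we have
$$K_h-K_*=(I+B^\top P_hB)^{-1}B^\top(P-P_h)F.$$
The last claim now follows from $\|F\|\le\sqrt\kappa$. $\square$

## 3. Problem formulation

Let $(A_s,B_s)$ be the unknown true system and $J_s^*$ its optimal cost. A *sample* consists of a state $x_i$, an input $u_i$ and the response $A_sx_i+B_su_i$. We collect $T$ samples as the columns of $X_-$, $U_-$ and $X_+$. The systems consistent with these data form the set
$$\Sigma:=\{(A,B)\mid X_+=AX_-+BU_-\}.$$
The next definition adds prior knowledge, in the manner of Shakouri et al. (2025), to the informativity notion of van Waarde and Mesbahi (2019).

**Definition 3.** The data are *$\mu$-informative for level $\gamma$* if there is one gain $K$ that is stabilizing and achieves $J(K)<\gamma$ for every system in $\Sigma\cap\mathcal S(\mu)$.

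An *experiment* selects each pair $(x_i,u_i)$ as a measurable function of the earlier responses and a random seed. It may thus consist of several short trajectories.

From now on we fix $m,d\ge1$, $\kappa>1$ and $\beta>0$. We call the true system *admissible* if it belongs to $\mathcal S(\kappa)$ and $\|B_s\|\le\beta$.

**Definition 4.** Let $0<\varepsilon\le1$ and $\mu\ge\kappa$. An experiment *succeeds* if its data are $\mu$-informative for level $J_s^*+\varepsilon$. The *sample complexity* $T(n,\varepsilon,\mu)$ is the least $T$ with the following property: for every $E$ with $\|E\|\le1$, some experiment of length $T$ succeeds with probability at least $1/2$ on each admissible system.

The two cost bounds have different roles. The guarantee in Definition 3 relies only on $\mu$, while $\kappa$ describes the systems on which the experiment has to succeed.

**Problem 5.** Determine $T(n,\varepsilon,\mu)$ to leading order, and find an experiment and a gain that attain it.

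**Remark 6.** In the $\mathcal H_2$ problem of van Waarde and Mesbahi (2019), the matrix $E$ is unknown and the disturbance is measured. If the experiment may also choose the disturbance, this changes the sample complexity by at most $d$. Indeed, $d$ samples with zero state and input reveal $E$. Conversely, an experiment that is given $E$ can simulate the disturbance.

We will use the notation
$$
\rho:=\sqrt{1-1/\kappa},\qquad\lambda:=\log\frac{\kappa}{\kappa-1},\qquad\ell:=\log\frac\mu\varepsilon,
$$
$$
H_*:=\frac{\max\{\frac12\log(1/\varepsilon),\,2\log\mu\}}{\lambda},\qquad N_*:=\frac\ell\lambda,\qquad\Phi:=mH_*+dN_* .
$$
Note that
$$
\rho^{H_*}=\min\{\varepsilon^{1/4},1/\mu\}\le e^{-\ell/5},\qquad\rho^{2N_*}=\varepsilon/\mu, \tag{3}
$$
and that $H_*$, $N_*$ and $\Phi$ are all of order $\ell$.

## 4. Short experiments for suboptimal control

In this section we show that about $\Phi$ samples suffice. The idea is to run a receding horizon controller on the true system. Once the impulse response has been recorded, advancing the horizon costs only $d$ new samples.

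Fix integers $H,N\ge1$, let $K_h$ be the finite-horizon gains of the true system, and put $h_t:=\min\{H,N-t\}$. We define two finite trajectories of the true system by
$$
X_0^E=E,\quad U_t^E=K_{h_t}X_t^E\quad(0\le t<N),
$$
$$
X_0^B=B_s,\quad U_t^B=K_{H-t}X_t^B\quad(0\le t<H).
$$
Their final states are $X_N^E$ and $X_H^B$.

**Lemma 7.** There is a deterministic experiment of length $m(H+1)+dN$ from which both trajectories can be computed. Every $(A,B)\in\Sigma$ has $B=B_s$ and admits both trajectories.

**Proof.** For each input channel, apply a unit impulse at the zero state, followed by $H$ steps with zero input. These $m(H+1)$ samples determine $B_s$. Let $\mathcal V$ denote the span of the states sampled so far with zero input. All consistent matrices $A$ agree on $\mathcal V$, and $\mathcal V$ contains the columns of $A_s^jB_s$ for $j<H$.

We maintain the property
$$
\operatorname{im}A_s^jX_t^E\subseteq\mathcal V\qquad(0\le j<h_t). \tag{4}
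$$
For $t=0$, we obtain it by running the system with zero input for $h_0$ steps from each column of $E$.

Suppose that (4) holds at time $t$. Then $A_s^jX_t^E$ is known for $j\le h_t$, so $U_t^E$ can be computed by (2). The matrix
$$A_s^jX_{t+1}^E=A_s^{j+1}X_t^E+A_s^jB_sU_t^E$$
has its columns in $\mathcal V$ for $j<h_t-1$, and it is known for $j=h_t-1$. If $h_{t+1}=h_t-1$, then (4) already holds at time $t+1$. Otherwise we restore it by sampling the $d$ columns of this last matrix with zero input. This happens $\max\{N-H,0\}$ times, so the first trajectory takes $dN$ samples in total.

For the second trajectory, the analogue of (4) holds at $t=0$ and the horizon shrinks at every step, so no further samples are needed. Finally, all states except possibly the two final ones have their columns in $\mathcal V$. This proves the last claim. $\square$

We now ask for a static gain that imitates both trajectories:
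$$
\begin{aligned}
\|K\|&\le\sqrt\kappa,\\
|U_t^E-KX_t^E|&\le2\beta\kappa^{5/2}\rho^{2(N-t)}|X_t^E|&&(0\le t<N),\\
|U_t^B-KX_t^B|&\le2\beta\kappa^{5/2}\rho^{2(H-t)}|X_t^B|&&(0\le t<H).
\end{aligned}\tag{5}
$$
These constraints can be written as linear matrix inequalities in $K$, with coefficients computed from the data.

**Theorem 8.** There is a constant $C_0\ge1$, bounded by a polynomial in $\kappa,\beta,m,d$, such that the following holds. Let the true system be admissible, let $\|E\|\le1$ and $\mu\ge\kappa$, and suppose that
$$
C_0(\mu+N)\rho^H\le1. \tag{6}
$$
Then (5) is feasible. For the data of Lemma 7, each solution $K$ stabilizes every system in $\Sigma\cap\mathcal S(\mu)$, with cost
$$
J(K)\le J_s^*+C_0\big(\rho^{4H}+(\mu+N)\rho^{2N}\big). \tag{7}
$$

**Proof.** By Lemma 2, the gain $K_H$ satisfies (5). Below, $C$ denotes constants that are polynomially bounded in $\kappa,\beta,m,d$ and do not depend on $C_0$. We repeatedly use $\sum_t\rho^t\le2\kappa$, and we take $C_0$ sufficiently large.

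*Step 1: the recorded trajectories.* In this step $P$ and $K_*$ belong to the true system. By Lemma 2 and (6), the operator norm of $F_H$ with respect to $|\cdot|_P$ is at most
$$\rho+\beta^2\kappa^3\rho^{2H}\le\rho(1+1/N).$$
Thus $|X_t^E|_P\le C\rho^t$ for $t\le\max\{N-H,0\}$. From then on the gain is $K_{N-t}$, and $|X_t^E|_{P_{N-t+1}}$ contracts by a factor $\rho$ at each step. The latter argument also applies to $X_t^B$. Hence
$$
|X_t^E|\le C\rho^t\quad(t\le N),\qquad|X_t^B|\le C\rho^t\quad(t\le H), \tag{8}
$$
and the inputs satisfy bounds of the same form. Summing (1) and using Lemma 2, we obtain
$$
\sum_{t<N}\big(|X_t^E|^2+|U_t^E|^2\big)\le J_s^*+C\sum_{t<N}\rho^{4h_t+2t}\le J_s^*+C(\rho^{4H}+\rho^{2N}). \tag{9}
$$

*Step 2: stability.* Fix a solution $K$ of (5) and a system $(A,B)\in\Sigma\cap\mathcal S(\mu)$. All trajectories now refer to this system. Put $M:=\begin{bmatrix}-K&I\end{bmatrix}$.

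Let $Y$ be the trajectory that starts with $Y_0=\begin{bmatrix}0\\I\end{bmatrix}$, then follows $(X_t^B,U_t^B)_{t<H}$, and continues optimally from $X_H^B$. This is a trajectory by Lemma 7. From Lemma 1, (5), (6) and (8) we get
$$
|Y|_1\le C,\qquad MY_0=I,\qquad\sum_{t\ge1}|MY_t|\le C\sum_{t<H}\rho^{2H-t}+C\mu\rho^H\le\tfrac12 .
$$
The Neumann series therefore gives an inverse $W$ of $MY$ under convolution. The sequence $G:=Y*W$ is a trajectory with zero initial state. It satisfies $|G|_1\le2|Y|_1$ and $MG=(I,0,0,\dots)$.

For any square summable trajectory $Z$, consider
$$
Z-G*(MZ). \tag{10}
$$
This is a square summable trajectory with the same initial state as $Z$, and it is annihilated by $M$. It is therefore the closed-loop trajectory under $K$. Since we can take $Z$ to be the optimal trajectory from any initial state, $A+BK$ is stable.

*Step 3: cost.* Let $Z$ follow $(X_t^E,U_t^E)_{t<N}$ and continue optimally from $X_N^E$. Put $\Delta:=MZ$ and $\tau_t^2:=\sum_{s\ge t}|Z_s|^2$. By Lemma 1, (5) and (8),
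$$
\tau_N\le C\sqrt\mu\,\rho^N,\qquad\tau_t\le C\rho^t+\tau_N,\qquad|\Delta_t|\le C\rho^{2N-t}\qquad(t<N).
$$
Moreover, $\sum_{t\ge N}|\Delta_t|^2\le C\tau_N^2$. Young's convolution inequality gives $|G*\Delta|_2^2\le C\mu\rho^{2N}$. The term $\Delta_t$ affects $G*\Delta$ only from time $t$ onwards, so
$$
|\langle Z,G*\Delta\rangle|\le C\sum_{t<N}|\Delta_t|\tau_t+C\tau_N^2\le C(\mu+N)\rho^{2N}.
$$
By (10) we have $J(K)=|Z-G*\Delta|_2^2$. Expanding the square, and bounding $|Z|_2^2$ by the right-hand side of (9) plus $\tau_N^2$, yields (7). $\square$

**Corollary 9.** The experiment of Lemma 7 succeeds on every admissible system in each of the following cases:

1. $H=N=\lceil4\kappa\log(5C_0\mu/\varepsilon)\rceil$.
2. $H=\lceil H_*+\frac4\lambda\log\ell\rceil$, $N=\lceil N_*+\frac2\lambda\log\ell\rceil$, and $\ell$ is sufficiently large.

In particular, $T(n,\varepsilon,\mu)\le\Phi+O(\log\ell)$ as $\ell\to\infty$, uniformly in $n$.

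**Proof.** In the first case we use $\rho\le e^{-1/(2\kappa)}$ and $Ne^{-N/(4\kappa)}\le2\kappa\le2\mu$. These give $(\mu+N)\rho^N\le3\mu e^{-N/(4\kappa)}$. Hence (6) holds, and the excess cost in (7) is at most $4\varepsilon/5$.

In the second case, (3) and $N=O(\ell)$ show that the left-hand side of (6) is $O(1/\ell)$ and that the excess cost is $O(\varepsilon/\ell)$. $\square$

## 5. A matching lower bound

We now show that no experiment improves on the leading term in Corollary 9. In this section, constants depend only on $\kappa,\beta,m,d$. The symbol $\asymp$ denotes equality up to such constant factors, and $\ell$ is taken sufficiently large.

**Theorem 10.** There are constants $\ell_0$ and $C_1$ such that, for all $\ell\ge\ell_0$ and $n\ge\Phi$, there is a matrix $E$ with $\|E\|=1$ and the following property. For every experiment of length $T\le\Phi-C_1\log\ell$, there is an admissible system with nilpotent $A_s$ on which the experiment succeeds with probability at most $2/\ell$.

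### 5.1 A family of delay systems

Define
$$
H:=\Big\lfloor H_*-\frac8\lambda\log\ell\Big\rfloor,\qquad N:=\Big\lfloor N_*-\frac2\lambda\log\ell\Big\rfloor,\qquad D:=mH+dN.
$$
Then $D=\Phi-O(\log\ell)$ and $n\ge D+m+2$. It suffices to treat experiments with $T<D$. We introduce positive parameters by
$$
r^2:=\rho^2-\frac1{\kappa\ell},\qquad\theta^2:=\frac1{5\ell},\qquad g^2:=\frac{\theta^2\mu}{\kappa},\qquad\eta:=r^H,\qquad\nu:=r^N .
$$
Since $H,N=O(\ell)$, we have $\eta\asymp\rho^H$ and $\nu\asymp\rho^N$. Therefore (3) gives
$$
\eta\asymp\ell^4\min\{\varepsilon^{1/4},1/\mu\},\qquad g^2\nu^2\asymp\ell\varepsilon,\qquad g^2\eta^2=O(\ell^8e^{-\ell/5}),\qquad\theta\le g. \tag{11}
$$
We distinguish *case I*, where $\mu\le\varepsilon^{-1/4}$, from *case II*, where $\mu>\varepsilon^{-1/4}$. In case I we have $H_*\le N_*/2$, and hence $H<N$.

Write the state as $x=(y,s)$, where $s\in\mathbb R^{n-D}$ and
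$$y=(p_0,\dots,p_{H-1},q_0,\dots,q_{N-1})\in\mathbb R^D,\qquad p_j\in\mathbb R^m,\ q_j\in\mathbb R^d.$$
Other vectors in $\mathbb R^D$ are partitioned accordingly, as $c=(c_p,c_q)$. The part $y$ consists of two damped delay lines:
$$
p_0^+=\beta u,\qquad p_j^+=rp_{j-1},\qquad q_0^+=0,\qquad q_j^+=rq_{j-1}\qquad(j\ge1).
$$
The matrix $E$ embeds $\mathbb R^d$ as the block $q_0$.

Let $\Lambda$ be the diagonal matrix that multiplies $p_j$ by $r^{H-j}$ and $q_j$ by $r^{N-j}$. In case I, let $f^\top y$ be the first entry of $q_H$. In case II, let $f=0$. For $c,c'\in\mathbb R^D$, the system $S(c,c')$ is completed by
$$
s_1^+=\theta(f^\top y+c^\top\Lambda y),\qquad s_2^+=g\,c'^\top\Lambda y,\qquad s_i^+=0\quad(i\ge3).
$$
Its state matrix is nilpotent. We denote its optimal cost by $J^*(c,c')$.

**Lemma 11.** Let $|c|,|c'|\le1$. Then $S(c,0)$ is admissible and $S(c,c')\in\mathcal S(\mu)$. Moreover, uniformly in $c$ and $c'$ as $\ell\to\infty$,
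$$
J^*(c,c')=\psi(c)+g^2\nu^2|c'_q|^2+o(\varepsilon). \tag{12}
$$
Here $\psi(c)$ is the sum of an affine function of $c$ and $\theta^2\nu^2|c_q|^2-a|c_p|^2$, where $a\asymp\ell^{14}\varepsilon$ in case I and $a=0$ in case II.

**Proof.** With zero input, the cost from $(y,s)$ is at most
$$|s|^2+\frac{1+4\theta^2+g^2|c'|^2}{1-r^2}\,|y|^2.$$
Since $1-r^2=(1+5\theta^2)/\kappa$, the fraction is at most $\mu$, and it is at most $\kappa$ if $c'=0$. This proves the first two claims.

Now start from $E$ and apply square summable inputs $u_t\in\mathbb R^{m\times d}$, with $u_t=0$ for $t<0$. Then $p_j(t)=\beta r^ju_{t-1-j}$. Also $q_j(t)=r^jI$ if $t=j$, and $q_j(t)=0$ otherwise. Define
$$(\Gamma_cu)_t:=\sum_{j<H}c_{p,j}^\top u_{t-1-j},$$
so that $\|\Gamma_c\|\le\sqrt H$. We regard $c_q$ as the sequence of rows $c_{q,t}^\top$, extended by zeros. In case I, let $\delta$ be the sequence whose only nonzero term is $\delta_H=e_1^\top$. In case II, let $\delta=0$. The cost is exactly
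$$
J_0+\alpha|u|_2^2+\theta^2|\eta\delta+\nu c_q+\eta\beta\Gamma_cu|_2^2+g^2|\nu c_q'+\eta\beta\Gamma_{c'}u|_2^2,
$$
where $J_0=d\sum_{j<N}r^{2j}$ and $\alpha=1+\beta^2\sum_{j<H}r^{2j}\asymp1$.

The part that depends on $u$ equals $\langle u,(\alpha I+\Theta)u\rangle+2\langle b+b',u\rangle$, with
$$
b=\theta^2\eta^2\beta\,\Gamma_c^*\delta,\qquad b'=\eta\nu\beta\,(\theta^2\Gamma_c^*c_q+g^2\Gamma_{c'}^*c_q'),
$$
$$
\Theta=\eta^2\beta^2(\theta^2\Gamma_c^*\Gamma_c+g^2\Gamma_{c'}^*\Gamma_{c'})\ge0.
$$
By (11), $|b|_2^2=O(\ell^{14}\varepsilon)$, whereas $|b'|_2/\sqrt\varepsilon$ and $\|\Theta\|$ are exponentially small in $\ell$. The minimum of this part over $u$ is thus
$$-\langle b+b',(\alpha I+\Theta)^{-1}(b+b')\rangle=-|b|_2^2/\alpha+o(\varepsilon).$$
In case II we have $b=0$. In case I we have $|\Gamma_c^*\delta|_2=|c_p|$, so (12) holds with $a=\theta^4\eta^4\beta^2/\alpha$. $\square$

**Remark 12.** Fewer than $D$ samples leave one direction $v\in\mathbb R^D$ untested. If $v$ has substantial weight on the disturbance line, it can hide additional cost. If $v$ lies mostly on the input line, it can hide either the benefit of a control action (case I) or an undamped mode (case II). Since every $v$ falls under one of these alternatives, the lengths of the two lines add up.

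### 5.2 Proof of Theorem 10

Let the true system be $S(c,0)$ with $|c|\le1/2$, and let $y_1,\dots,y_T$ be the $y$-parts of the sampled states. As $T<D$, there is a unit vector $v$ orthogonal to all $\Lambda y_i$. We choose it as a measurable function of the data. All systems $S(c+\tau v,\tau'v)$ with $\tau,\tau'\in\mathbb R$ then belong to $\Sigma$.

If the experiment succeeds, then
$$
\text{every system in }\Sigma\cap\mathcal S(\mu)\text{ has optimal cost less than }J^*(c,0)+\varepsilon. \tag{13}
$$
We apply this to $S(c,v)$. By (12), and because $g^2\nu^2\ge4\varepsilon$ by (11), success implies
$$
g^2\nu^2|v_q|^2\le2\varepsilon\qquad\text{and}\qquad|v_p|^2\ge\tfrac12. \tag{14}
$$

*Case I.* Fix the seed of the experiment, and run it on $S(c,0)$ with $c\sim\mathcal N(0,\ell^{-2}I)$. The $i$-th response depends on $c$ only through $c^\top\Lambda y_i$, and $y_i$ is determined by the earlier responses. Induction on $i$ shows that, given the data, the projection of $c$ onto $\{\Lambda y_1,\dots,\Lambda y_T\}^\perp$ is still a centered isotropic Gaussian with variance $\ell^{-2}$. Write $c=c_\perp+\tau v$ with $c_\perp\perp v$. Given the data and $c_\perp$, we therefore have $\tau\sim\mathcal N(0,\ell^{-2})$.

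Condition (14) depends only on the data. If it holds, Lemma 11 shows that, as a function of $t\in\mathbb R$,
$$
\psi(c_\perp+tv)=\text{const}-a'(t-\tau_0)^2,\qquad a'=a|v_p|^2-\theta^2\nu^2|v_q|^2\ge\frac a2-2\varepsilon\ge2\ell^4\varepsilon,
$$
where $\tau_0$ depends only on $v$ and $c_\perp$.

Suppose in addition that $|c|\le1/2$ and $|\tau-\tau_0|\ge\ell^{-2}$. Moving $\tau$ towards $\tau_0$ by $\ell^{-2}$ keeps the parameter in the unit ball, preserves the data, and increases $\psi$ by at least $2\varepsilon$. By (12), this violates (13).

Success with $|c|\le1/2$ thus requires $|\tau-\tau_0|<\ell^{-2}$. The conditional probability of this event is at most $2\ell^{-2}\cdot\ell/\sqrt{2\pi}\le1/\ell$. By Markov's inequality, $\Pr(|c|>1/2)\le4D/\ell^2\le1/2$. Averaging also over the seed, we find a vector $c$ with $|c|\le1/2$ for which the success probability is at most $2/\ell$.

*Case II.* Take $(A,B)=S(0,0)$ as the true system, so that $\|A\|\le r$. We show that no data set with $T<D$ is $\mu$-informative for level $J_s^*+\varepsilon$. Suppose that a gain $K$ satisfies Definition 3. We will construct a system in $\Sigma\cap\mathcal S(\mu)$ that $K$ does not stabilize.

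*Choice of a frequency.* The vector $w:=(\Lambda v,0)\in\mathbb R^n$ satisfies $w^\top X_-=0$ and $|w|\le1$. For $|\omega|=1$ and $1\le k\le m$,
$$w^\top(\omega I-A)^{-1}Be_k=\beta\eta\sum_{j<H}\omega^{-j-1}(v_{p,j})_k.$$
The mean of its squared modulus, over $k$ and the $2H$ roots of $\omega^{2H}=-1$, equals $\beta^2\eta^2|v_p|^2/m$. By (14), we can fix such a root $\omega$ and a column $b:=Be_k$ with
$$
|w^\top(\omega I-A)^{-1}b|\ge\frac{\beta\eta}{\sqrt{2m}},\qquad|\operatorname{Im}\omega|\ge\sin\frac\pi{2H}\ge\frac1H. \tag{15}
$$

*A hidden oscillator.* Since $n\ge T+m+3$, there is a matrix $V=\begin{bmatrix}V_1&V_2\end{bmatrix}\in\mathbb R^{n\times2}$ with orthonormal columns such that $V^\top X_-=0$, $V^\top w=0$ and $KV=0$. Put $\Pi:=I-VV^\top$, and let $\Omega$ be the $2\times2$ rotation that represents multiplication by $\omega$. For $j\in\{0,1\}$ define
$$A_j:=A\Pi+V\Omega V^\top+jV_1w^\top .$$
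Then $A_jX_-=AX_-$, so $(A_j,B)\in\Sigma$. Moreover, $(A_j+BK)V=V\Omega$, so $K$ stabilizes neither system. It remains to show that, for a suitable sign of $V_2$, one of them belongs to $\mathcal S(\mu)$.

*Coupling to the input.* We use only the $k$-th input, and denote it by $u$. Put $\chi:=V_1+\mathrm iV_2$. In the coordinates $x_\perp:=\Pi x$ and $z:=\chi^\top x\in\mathbb C$, the system $(A_j,B)$ reads
$$
x_\perp^+=\Pi Ax_\perp+\Pi bu,\qquad z^+=\omega z+(\chi^\top A+jw^\top)x_\perp+\chi^\top bu.
$$
The matrix $R:=(\omega I-\Pi A)^{-1}$ has norm at most $1/(1-r)\le C$. Put $\xi:=R\Pi b$. Since $I+R\Pi A=\omega R$, the variable $\zeta:=z+(\chi^\top A+jw^\top)Rx_\perp$ satisfies
$$
\zeta^+=\omega\zeta+\sigma_ju,\qquad\sigma_j:=\chi^\top(b+A\xi)+jw^\top\xi .
$$

Changing the sign of $V_2$ replaces $\chi$ by $\bar\chi$ and leaves $\xi$ unchanged. By the parallelogram law, we can choose this sign so that $|\sigma_0|\ge|V^\top(b+A\xi)|$. From $\omega\xi=\Pi(b+A\xi)$ we obtain
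$$(\omega I-A)^{-1}b=\xi+(\omega I-A)^{-1}VV^\top(b+A\xi).$$
Multiplying by $w^\top$ and using (15) gives $\beta\eta/\sqrt{2m}\le|\sigma_1-\sigma_0|+C|\sigma_0|$. Hence we can fix $j$ such that $\eta\le C|\sigma_j|$. After multiplying $\zeta$ by a complex number of modulus one, we may assume that $\sigma_j>0$.

*A controller of cost at most $\mu$.* Apply the real linear feedback $u_t=-(\eta/\sigma_j)\varphi_t$, where $\varphi_t:=\operatorname{Re}(\omega\zeta_t)$. Then $|u_t|\le C|\varphi_t|$ and $\zeta_{t+1}=\omega\zeta_t-\eta\varphi_t$. As $\eta\le1$, we have $|\zeta_{t+1}|^2\le|\zeta_t|^2-\eta\varphi_t^2$, and so
$$\sum_t\varphi_t^2\le|\zeta_0|^2/\eta\le C|x(0)|^2/\eta.$$
Furthermore,
$$\varphi_{t+1}=(1-\eta)\varphi_t\operatorname{Re}\omega-\operatorname{Im}(\omega\zeta_t)\operatorname{Im}\omega.$$
By (15), this implies $|\zeta_t|\le2H(|\varphi_t|+|\varphi_{t+1}|)$. Finally, $\|\Pi A\|\le r$ gives $|x_\perp|_2\le C(|x(0)|+|u|_2)$, and at each time $|z|\le|\zeta|+C|x_\perp|$.

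The total cost from any initial state is therefore at most $CH^2|x(0)|^2/\eta$. In case II we have $\eta\asymp\ell^4/\mu$, so this is at most $C\ell^{-2}\mu|x(0)|^2\le\mu|x(0)|^2$. We conclude that $(A_j,B)\in\Sigma\cap\mathcal S(\mu)$, which contradicts the choice of $K$. $\square$

### 5.3 The sample complexity

Together, the two bounds solve Problem 5.

**Theorem 13.** There is a constant $C$, depending only on $\kappa,\beta,m,d$, such that for all $n\ge1$, $0<\varepsilon\le1$ and $\mu\ge\kappa$,
$$
\big|\,T(n,\varepsilon,\mu)-\min\{n,\Phi\}\,\big|\le C\log\big(2+\min\{n,\Phi\}\big).
$$

**Proof.** Sampling a basis of $\mathbb R^{n+m}$ identifies the system, so $T(n,\varepsilon,\mu)\le n+m$. Also, $T(n,\varepsilon,\mu)$ does not increase when $\varepsilon$ is increased or $\mu$ is decreased. By these facts and Corollary 9, it is bounded whenever $\min\{n,\Phi\}$ is bounded. We may thus assume that $n$ and $\Phi$ are both large.

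If $n\ge\Phi$, the claim follows from Corollary 9 and Theorem 10, because $\Phi\asymp\ell$. If $n<\Phi$, only the lower bound remains. Increase $\varepsilon$ and decrease $\mu$ continuously until $\Phi=n$. This is possible because $\Phi$ is a constant at $(\varepsilon,\mu)=(1,\kappa)$. Theorem 10, applied to the new values, gives $T(n,\varepsilon,\mu)\ge n-C\log n$. $\square$

**Remark 14.** As $\mu\to\infty$, the minimum in Theorem 13 becomes $n$, in agreement with the rank condition of van Waarde and Mesbahi (2019). The same happens as $\varepsilon\to0$, in agreement with the results on optimal LQR of van Waarde et al. (2020). For fixed $\kappa,\beta,m,d$, however, a number of samples proportional to $n$ is needed only if $\mu/\varepsilon$ is exponentially large in $n$.

## 6. Illustrative example

We revisit the steered consensus model of van Waarde and Mesbahi (2019), in which $A_s=I-0.15L$ and $B_s=\begin{bmatrix}I_m&0\end{bmatrix}^\top$. Here $L$ is the Laplacian of an unknown undirected graph on $n$ vertices. Suppose we know that, apart from a simple eigenvalue $1$, all eigenvalues of $A_s$ have modulus at most $a<1$. For example, one such $a$ works for a whole family of $3$-regular expanders.

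Put $z:=\mathbf 1^\top x/\sqrt n$ and $\sigma:=\sqrt{m/n}$. The feedback $u=-z\mathbf 1/\sqrt m$ gives $z^+=(1-\sigma)z$, and so $|z|_2^2=|u|_2^2\le z(0)^2/\sigma$. The component $x_\perp$ orthogonal to $\mathbf 1$ satisfies $|x_\perp|_2\le(|x_\perp(0)|+|u|_2)/(1-a)$. Adding these costs shows that the system belongs to $\mathcal S(\kappa)$ with
$$\kappa=\frac{4}{(1-a)^2}\sqrt{\frac nm}.$$

Take $\mu=\kappa$ and a unit initial state $E=x_0$. For fixed $m$ and $a$, the first part of Corollary 9 shows that
$$O\big(\sqrt n\,\log(n/\varepsilon)\big)$$
samples guarantee stability and an LQR cost within $\varepsilon$ of the optimum. Without prior knowledge, at least $n$ samples are needed for any tolerance.

## 7. Conclusions

We have determined the sample complexity of suboptimal LQR and $\mathcal H_2$ control under a prior bound on the optimal cost, up to a logarithmic additive term. In high dimension, each input costs about $H_*$ samples and each disturbance channel about $N_*$ samples. A receding horizon experiment attains this count, and neither further adaptivity nor randomization improves its leading term.

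The results concern noise-free data and gains that are certified for all consistent systems satisfying the prior bound. The lower bound applies in particular to single trajectories, but the upper bound uses state resets. Whether a single trajectory can attain the same constants remains open.
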